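\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\newcommand{\setr}{\mathbf{R}}
\newcommand{\setz}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\gap}{{*}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{Fixed-to-Variable Length\\ Distribution Matching With Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fixed-to-variable length (f2v) matcher uses one fixed table to map each block of $m$ uniform bits to a codeword. If the codewords are concatenated and the memoryless target is nonlattice, the informational divergence per block stays bounded away from zero. Here, codewords may contain gaps, which are filled by later codewords. The input is still recovered without error. It is shown that the divergence per block can then be made to vanish as $m\to\infty$ for every nonlattice target. For almost every target on $k$ letters, its least value is at most $m^{-(k-1)+o(1)}$, and a matching lower bound holds for all $m$ outside a set of density zero. For these targets, the divergence per output letter thus drops from order $1/m$ to at most $m^{-k+o(1)}$. For the countably many lattice targets, the bound given by Kraft's inequality is attained up to $o(1)$.
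\end{abstract}

\section{Introduction}

A distribution matcher turns uniform bits into letters that resemble the output of a discrete memoryless source (DMS), and it must do so reversibly. Amjad and B\"ocherer \cite{amjad2013} studied \emph{fixed-to-variable length} (f2v) matchers, which look up one codeword for each block of $m$ bits and concatenate the results. For binary targets, they proved that the Tunstall tree minimizes the informational divergence (I-divergence) among prefix-free codes, and that the I-divergence per output bit is $O(1/m)$. For general alphabets, the best prefix-free code is a Varn code \cite{varn1971}. The I-divergence \emph{per block} of these matchers does not vanish in general, and with fixed output length it even grows logarithmically \cite{schulte2017,kramer2021}. It is this un-normalized quantity that matters for stealth \cite{hou2014}. In the present work, we keep the table and drop the requirement that a codeword occupies consecutive positions. For all nonlattice targets, as defined next, this removes the barrier.

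\subsection{Codes With Gaps}

Let $Q$ be a target distribution on $\cA=\{1,\dotsc,k\}$, $k\geq 2$, with probabilities $q_a>0$, and write $\kappa=k-1$. The \emph{cost} of letter $a$ is $c_a=-\log_2q_a$. We denote the cost vector by $c$, its extreme entries by $\cmin$ and $\cmax$, and the entropy of $Q$ by $H$. Let $\Lambda$ be the closed subgroup of $\setr$ generated by the costs. If all ratios $c_a/c_b$ are rational, then $\Lambda=\gamma\setz$ for some $\gamma>0$ and we call $Q$ a \emph{lattice} target. There are countably many of these. Otherwise, $\Lambda=\setr$ and $Q$ is \emph{nonlattice}. ``Almost every'' refers to Lebesgue measure on the simplex, $|v|$ is the maximum norm of a vector $v$, and implied constants may depend on $Q$.

A \emph{word} of \emph{span} $B$ is an element $x$ of $(\cA\cup\{\gap\})^B$, where $\gap$ marks a gap. Its length $\ell(x)$ is the number of its letters, its cost $c(x)$ is the sum of their costs, and $Q(x)=2^{-c(x)}$. A string $\omega\in\cA^B$ \emph{agrees} with $x$ if it equals $x$ outside the gaps. Two words \emph{conflict} if they have different letters in some position. A \emph{code} is a set $\cX$ of pairwise conflicting words of a common span. No string agrees with two codewords, so the \emph{mass} of a code satisfies
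\begin{align}
Q(\cX):=\sum_{x\in\cX}Q(x)\leq 1.\label{eq:kraft}
\end{align}
This form of Kraft's inequality holds for every distribution $Q$; for two letters it is due to Tuza \cite{tuza1987}. A code of mass one is \emph{complete}. To \emph{read} a complete code on $\omega$ means to find the codeword that $\omega$ agrees with. We append gaps to words whenever spans have to be equalized. The prefix-free codes are then the codes in which all gaps are at the end.

\subsection{Matching by Interleaving}

Let $\cX$ be a code with $2^m$ words, one for each input block. The output starts as a row of empty places. To send $x$, the matcher aligns $x$ with the first $B$ empty places and writes its letters. Places that face a gap stay empty. The dematcher looks at the first $B$ places that it has not yet crossed out, finds the unique codeword they agree with, and crosses out its letters. For example, with the letters renamed $0$ and $1$, the words
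\begin{align}
1\gap0,\qquad \gap01,\qquad 01\gap
\end{align}
conflict pairwise, and sending them in this order produces $100011$. Once $n$ letters have been written, they all lie in the first $n+B$ places, so $B$ dummy letters terminate a transmission of any length.

Let $U_\cX$ be uniform on $\cX$. The I-divergence per block is
\begin{align}
\kl(U_\cX\Vert Q)=\sum_{x\in\cX}2^{-m}\log_2\frac{2^{-m}}{Q(x)},\label{eq:div}
\end{align}
which is the mean cost minus $m$. Over a long transmission, the I-divergence per output letter tends to $\kl(U_\cX\Vert Q)/\expop_{U_\cX}(\ell)$. For prefix-free codes, these are the two objectives of \cite{amjad2013}. The quantity \eqref{eq:div} also has an exact meaning for a single block. Draw $B$ letters from the DMS and, without looking at them, overwrite them with the letters of a uniformly chosen codeword. A string $\omega$ that agrees with $x$ then has probability $2^{-m}Q(\omega)/Q(x)$, so the I-divergence of the result from the DMS is \eqref{eq:div}.

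We study
\begin{align}
D^*(m):=\inf_{\cX\colon|\cX|=2^m}\kl(U_\cX\Vert Q),
\end{align}
where the infimum is over codes of any span. Our main results are that $D^*(m)\to0$ for every nonlattice target, and that for almost every target
\begin{align}
\frac{1}{m^{k-1}(\ln m)^3}\leq D^*(m)\leq\frac{\exp O\bigl((\ln\ln m)^4\bigr)}{m^{k-1}}.\label{eq:main}
\end{align}
The upper bound holds for all large $m$, with span $O(m)$. The lower bound holds for all $m$ outside a set of density zero.

\subsection{Related Work}

Vanishing I-divergence is known to be achievable by invertible encoders that process additional random bits together with the message \cite{schulte2022}. Filling unused positions from the DMS appears in \cite{bocherer2013b2b}. Coders such as \cite{duda2013} carry a numerical state from step to step. In our model, the matcher uses no randomness and a codeword depends only on its own block.

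Our codes are packings of subcubes, which are known to be more powerful than decision trees in query complexity \cite{kothari2015}. Binary codes of constant composition are the weakly cross-intersecting set-pair systems of \cite{tuza1987,kiraly2012}. The construction in \cite{kiraly2012} has about twice as many words as are available without gaps. This is too few for our purpose, so we prove the estimate that we need in Sec.~\ref{sec:cc}. Diophantine approximation of costs, and the idea of trying again until the cost is close to a grid point, come from Khodak's variable-to-variable length source codes \cite{bugeaud2008}. There, any integer cost will do, because the length on the binary side is free. An f2v matcher has to hit the single value $m$, and a tree cannot undo an overshoot. The main new step in this work is a way to take back letters that have already been read.

\subsection{Outline}

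Sec.~\ref{sec:cost} shows that small I-divergence requires nearly equal costs, which concatenation cannot provide for nonlattice targets. In Sec.~\ref{sec:cc}, we construct codes of constant cost whose mass is not too small, and in Sec.~\ref{sec:amp} we raise the mass to nearly one. Sec.~\ref{sec:ach} derives the upper bounds and treats lattice targets. Sec.~\ref{sec:conv} proves the lower bound in \eqref{eq:main}. Sec.~\ref{sec:versus} compares the two kinds of matchers and states the limits of the results.

\section{I-divergence and Codeword Costs}\label{sec:cost}

Let $\phi(u)=u-1+e^{-u}$. This function is convex, and $u^2/3\leq\phi(u)\leq u^2$ for $|u|\leq1$.

\begin{proposition}\label{prop:cost}
Let $\cX$ be a set of $2^m$ words with $Q(\cX)\leq1$, and let $u(x)=(c(x)-m)\ln2$.
\begin{itemize}
\item[i.] We have
\begin{align*}
\kl(U_\cX\Vert Q)\ln2=1-Q(\cX)+\expop_{U_\cX}[\phi(u)].
\end{align*}
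\item[ii.] If $0<\epsilon\leq1$ and at most half of the words have a cost within $\epsilon$ of $m$, then $\kl(U_\cX\Vert Q)\geq\epsilon^2/10$.
\item[iii.] If $Q$ is nonlattice, there is a $\delta>0$ such that for all large $m$, every set of $2^m$ gap-free words that is uniquely decodable under concatenation has I-divergence at least $\delta$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Part i.} The mean of $u$ is $\kl(U_\cX\Vert Q)\ln2$, and the mean of $e^{-u}$ is $Q(\cX)$.

\emph{Part ii.} We have $\phi\geq0$, and at least half of the words have $\phi(u)\geq(\epsilon\ln2)^2/3$. Now use Part i.

\emph{Part iii.} Uniquely decodable sets satisfy $Q(\cX)\leq1$ by McMillan's inequality. Let $\epsilon=\min\{1,H/16\}$. The sum of $Q(x)$ over all gap-free words with cost in $[m-\epsilon,m+\epsilon]$ is the expected number of visits of the accumulated cost of the DMS to this interval. By Blackwell's renewal theorem \cite[Sec.~XI.1]{feller1971}, it tends to $2\epsilon/H\leq1/8$. Each such word has $Q(x)\geq2^{-m-1}$, so there are at most $(1/4+o(1))2^m$ of them, and Part ii. applies.
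\end{IEEEproof}

\section{Codes of Constant Composition}\label{sec:cc}

The gap-free words of length $n$ with one typical composition have a total mass of order $n^{-\kappa/2}$. We recover almost all of this factor by inserting gaps and letting their positions carry information. A coloring keeps the resulting words in conflict. It combines the sign of a permutation, the Erd\H{o}s--Hajnal coloring of pairs by their highest differing digit \cite{erdos1968}, and a checksum against single deletions in the spirit of \cite{levenshtein1966}.

\begin{proposition}\label{prop:color}
Let $\lambda,\mu\geq1$ and $K\leq2^\lambda$ be integers. Consider rows of $K$ entries, of which one is a star and the others are labels from an ordered set, with no label occurring more than $\mu$ times. These rows can be colored with $2\lambda\mu^2$ colors so that exchanging the star with any other entry changes the color.
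\end{proposition}
\begin{IEEEproof}
Number the positions $0,\dotsc,K-1$. For $t<t'$, let $h(t,t')\in\{1,\dotsc,\lambda\}$ be the highest binary digit in which $t$ and $t'$ differ. If $t<t'<t''$, then $t'$ has a one in digit $h(t,t')$ and a zero in digit $h(t',t'')$. These two numbers are therefore different, and $h(t,t'')$ is the larger of them. For $P=\{t_1<\dotsb<t_r\}$, define the sequence
\begin{align}
\sigma(P)=\bigl(h(t_1,t_2),\dotsc,h(t_{r-1},t_r)\bigr).
\end{align}
Adjacent terms of $\sigma(P)$ differ. If $r\geq2$, removing $t_j$ from $P$ deletes term $j-1$ or term $j$ from $\sigma(P)$.

Call two distinct sequences over $\{1,\dotsc,\lambda\}$ \emph{close} if both arise from a common sequence by one deletion. A sequence of length less than $\mu$ is close to fewer than $\lambda\mu^2$ others. Greedy coloring thus gives a map $F$ from these sequences to the integers modulo $\lambda\mu^2$ that separates close sequences.

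Regard the star as smaller than every label, and let $P_v$ be the set of positions of label $v$. The color of a row consists of the parity of its number of strict inversions and of the sum of $F(\sigma(P_v))$ over the labels $v$ that occur.

Now exchange the star with an occurrence of $v$. Let $P$ consist of $P_v$ and the position of the star, and let $t_j<t_{j'}$ be the two exchanged positions. In one row the label $v$ occupies $P\setminus\{t_j\}$, and in the other it occupies $P\setminus\{t_{j'}\}$.

If $j'=j+1$, no entry between the two positions equals $v$. Each entry between them changes the number of inversions by an even amount, and the exchanged pair changes it by one. Hence the parity changes.

If $j'\geq j+2$, the two sequences for $v$ arise from $\sigma(P)$ by deleting terms $i$ and $i'$ with $i\leq j<j'-1\leq i'$. They differ in term $i$, so they are close. No other summand changes, and hence the sum changes.
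\end{IEEEproof}

\begin{proposition}\label{prop:cc}
Let $n$ be large, and let $p$ be a distribution on $\cA$ such that $np_a$ is an integer and $p_a\geq q_a/2$ for all $a$. There is a code $\cX$ of span at most $2n$ whose words all contain each letter $a$ exactly $np_a$ times, with
\begin{align}
|\cX|\geq2^{n\entop(p)}\exp\bigl(-O((\ln\ln n)^2)\bigr).
\end{align}
\end{proposition}
\begin{IEEEproof}
We use two standard consequences of Stirling's formula, both uniform in $p$. Any given composition of $l\geq1$ independent letters drawn from $p$ has probability $O(l^{-\kappa/2})$. For $l=n$, the composition $np$ has probability $\Theta(n^{-\kappa/2})$.

\emph{Scales.} Let $\lambda_1$ be a large constant and $\lambda_{i+1}=(1+1/\kappa)\lambda_i$. Let $r=O(\ln\ln n)$ be the last index with $2^{\lambda_r}\leq\sqrt n$. Put $s_i=2^{-\lambda_i}\sqrt n$ for $i\leq r$ and $s_{r+1}=1$. For $i\leq r$, define
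\begin{align}
K_i=\lceil(s_i/s_{i+1})^\kappa\rceil,\quad l_i=\lfloor s_i^2\rfloor,\quad w_i=8\lambda_is_{i+1}.
\end{align}
Then $K_i-1<(s_i/s_{i+1})^\kappa\leq2^{\lambda_i}$. If $\lambda_1$ is large, we have $\sum_iK_il_i\leq n\sum_i2^{1-\lambda_i}\leq n/2$. Also, $\lambda_is_i$ at least halves from one index $i<r$ to the next, so that
\begin{align}
\sum_{i<j\leq r}2\lambda_js_j\leq4\lambda_{i+1}s_{i+1}\leq w_i.\label{eq:tail}
\end{align}

\emph{Regular strings.} Cut a string of length $n$ into a head and $r$ groups, where group $i$ consists of $K_i-1$ segments of length $l_i$. The head has at least $n/2$ letters. For a segment $y$ in group $i$, let $\nu(y)\in\setz^\kappa$ count the letters $1,\dotsc,\kappa$. The \emph{label} of $y$ is $\lfloor\nu(y)/w_i\rfloor$, rounded in each coordinate. Labels are ordered lexicographically.

Suppose first that the letters are drawn independently from $p$. The largest probability $\pi_i$ of a label in group $i$ is $O((w_i/s_i)^\kappa)$. Hence $(K_i-1)\pi_i\leq C\lambda_i^\kappa$ for a constant $C\geq1$ that does not depend on $\lambda_1$. Let $\mu_i=\lceil6C\lambda_i^\kappa\rceil$. Call the string \emph{regular} if in every group $i$,
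\begin{itemize}
\item[(a)] each segment $y$ has $|\nu_a(y)-l_ip_a|\leq\lambda_is_i$ for $a\leq\kappa$,
\item[(b)] no label occurs more than $\mu_i$ times.
\end{itemize}
By Hoeffding's inequality, (a) fails in group $i$ with probability at most $2^{\lambda_i}2\kappa e^{-2\lambda_i^2}\leq2^{-\lambda_i}$. Condition (b) fails with probability at most
\begin{align}
\binom{K_i-1}{\mu_i+1}\pi_i^{\mu_i}\leq2^{\lambda_i}\Bigl(\frac{eC\lambda_i^\kappa}{\mu_i}\Bigr)^{\mu_i}\leq2^{-\lambda_i}.
\end{align}
These events do not involve the head. Given the groups, the head completes the composition $np$ with probability $O(n^{-\kappa/2})$. Conditioning on the composition $np$ therefore increases the failure probability by at most a constant factor, which does not depend on $\lambda_1$. We fix $\lambda_1$ so large that at least half of the strings of composition $np$ are regular.

\emph{Inserting gaps.} A \emph{candidate} is a regular string of composition $np$ in which, for each $i$, a run of $l_i$ gaps has been inserted before, between, or after the segments of group $i$. Group $i$ then consists of $K_i$ slots of length $l_i$, of which one is empty. The span is at most $2n$. Since $\prod_iK_i\geq s_1^\kappa=\Theta(n^{\kappa/2})$, there are $\Omega(2^{n\entop(p)})$ candidates.

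For each group of a candidate, write down the row of labels, with a star for the empty slot. Record the color of this row from Prop.~\ref{prop:color}, and the sum of its labels modulo $2$ in each coordinate. The number of possible records is at most
\begin{align}
\prod_{i\leq r}2^{\kappa+1}\lceil\lambda_i\rceil\mu_i^2=\exp O(r^2).
\end{align}
It remains to show that candidates with the same record conflict, since we can then take the largest class.

Suppose that two distinct candidates with the same record do not conflict. They coincide in the head and in all slots that both of them fill. Let $I$ be the set of groups in which their empty slots differ; it is not empty. For $i\in I$, let $y_i$ be the segment of the first candidate in the empty slot of the second, and define $y_i'$ with the roles reversed. The compositions are equal, so
\begin{align}
\sum_{i\in I}\bigl[\nu(y_i)-\nu(y_i')\bigr]=0.
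\end{align}
For $i=\min I$, condition (a) and \eqref{eq:tail} give $|\nu(y_i)-\nu(y_i')|\leq w_i$. The labels of $y_i$ and $y_i'$ thus differ by at most one in each coordinate. The label sums agree modulo $2$, so these two labels are equal. The two rows of group $i$ then differ by an exchange of the star with another entry, which contradicts Prop.~\ref{prop:color}.
\end{IEEEproof}

\section{From Small Mass to Nearly Full Mass}\label{sec:amp}

Throughout this section, $z$ is a sufficiently large power of two, $\eta\geq0$, and $\tau\in\Lambda$ satisfies $\tau\geq\cmax$. We assume:
\begin{itemize}
\item[(A)] For each $t\in\Lambda\cap[\tau,2\tau]$, there is a code $\cF_t$ of mass at least $1/z$ and span at most $z\tau/\cmax$ whose costs are all within $\eta$ of $t$.
\end{itemize}
Probabilities refer to a string $\omega$ drawn from the DMS.

\subsection{Pieces}

We complete $\cF_t$ by adding all gap-free strings of its span that agree with none of its words. A \emph{trial} for $t$ reads this complete code on fresh positions of $\omega$. It \emph{succeeds} if the result is in $\cF_t$. Its cost is at most $z\tau$ in any case.

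A \emph{piece} with target $t\in\Lambda$, $t\geq\tau$, is the word produced by the following procedure, where $g$ is the cost read so far. First, read single letters as long as $t-g\geq2\tau$. Then let $e$ be the least nonnegative integer with $t':=t+e\tau-g\geq\tau$. Note that $t'\in\Lambda\cap[\tau,2\tau)$. Run a trial for $t'$. If it succeeds, stop and call $e$ the \emph{excess} of the piece. Otherwise, recompute $e$ and $t'$ and try again. After $z^3$ failed trials, stop, call the piece \emph{faulty}, and set its excess to zero.

The possible outcomes form a complete code of span at most $(t+z^4\tau)/\cmin$. We call $t+e\tau$ the \emph{nominal cost} of a piece with excess $e$. The nominal cost of a collection of pieces is the sum of their nominal costs. Pieces have the following properties.
\begin{itemize}
\item[(P1)] The excess is less than $z^4$. Indeed, before any trial we have $g\leq t-\tau+(z^3-1)z\tau$.
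\item[(P2)] The excess is zero with probability at least $1/z$, because the first trial has $e=0$.
\item[(P3)] The piece is faulty with probability at most $\exp(-z^2)$. If it is not faulty, its cost is within $\eta$ of its nominal cost.
\end{itemize}

\subsection{Two Ways to Read a Unit}

Define
\begin{align}
b=4\log_2z,\quad T=z^{b+2},\quad E=\bigl(T(b+1)+1\bigr)z^4.
\end{align}
A \emph{cell} consists of a \emph{main piece} with target $E\tau$ and $b$ \emph{registers}, which are pieces with targets $2^i\tau$, $i=0,\dotsc,b-1$. A cell is \emph{clean} if all its registers have excess zero. A \emph{unit} consists of $T$ cells. All these pieces lie on disjoint sets of positions.

The \emph{long reading} of a unit contains, from each cell, the main piece and some of the registers. If the main piece has excess $e$, it contains the registers $i$ for which $2^i$ occurs in the binary expansion of $z^4-1-e$. This is well defined by (P1) and $2^b=z^4$. A clean cell thus contributes the nominal cost
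\begin{align}
(E+z^4-1)\tau,\label{eq:clean}
\end{align}
\emph{whatever its main piece is}.

The \emph{short reading} is defined if the unit has a clean cell. It contains all pieces of the unit except the main piece of the first clean cell. Both readings are words that $\omega$ agrees with, and they have the following properties.
\begin{itemize}
\item[(U1)] A string that agrees with the long reading of $\omega$ has the same long reading.
\item[(U2)] A string that agrees with the short reading of $\omega$ has the same short reading, and its long reading has the same nominal cost as that of $\omega$.
\item[(U3)] The nominal cost of the short reading is at least $z^4\tau$ less than that of the long reading.
\end{itemize}
Property (U1) holds because the main pieces determine which registers are included. For (U2), note that the short reading contains all registers and so identifies the first clean cell. This cell contributes \eqref{eq:clean}, and all other cells are known in full. For (U3), the registers of one cell have a total nominal cost below $(b+1)z^4\tau$ by (P1). Passing to the short reading therefore adds at most $T(b+1)z^4\tau$ and removes at least $E\tau$.

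In summary, the short reading certifies the nominal cost of the long reading, and yet it is cheaper. We use the difference to pay for a new attempt after an overshoot.

\subsection{Iterative Construction}

Let $L\in\Lambda$ be the desired cost. We take $J=z^3$ units and $J+1$ further pieces, called \emph{pads}, on disjoint sets of positions that are fixed in advance. Alg.~1 chooses the targets of the pads and either aborts or selects a word that $\omega$ agrees with.

\begin{figure}[t]
\noindent\textbf{Algorithm 1.} Selecting a word for the string $\omega$\\[-0.2cm]
\rule{\columnwidth}{1pt}\\
\textbf{for} $j=0,1,\dotsc,J$\\
\hspace*{1em}1. \textbf{if} $j\geq1$ and unit $j$ has no clean cell, \textbf{abort}\\
\hspace*{1em}2. $y\leftarrow$ short readings of units $1,\dotsc,j$,\\
\hspace*{4.2em}long readings of units $j+1,\dotsc,J$,\\
\hspace*{4.2em}and pads $0,\dotsc,j-1$\\
\hspace*{1em}3. $t_j\leftarrow L-(\text{nominal cost of }y)$\\
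\hspace*{1em}4. read pad $j$ with target $t_j$; let $e_j$ be its excess\\
\hspace*{1em}5. \textbf{if} $e_j=0$, \textbf{return} $y$ together with pad $j$\\
\textbf{abort}\\[-0.2cm]
\rule{\columnwidth}{1pt}
\end{figure}

\begin{proposition}\label{prop:amp}
Assume (A). There is a number $N=\exp O((\ln z)^2)$, depending only on $z$, such that for each $L\in\Lambda$ with $L\geq N\tau$ there is a code of mass at least $1-\exp(-z)$ and span at most $2L/\cmin$ whose costs are all within $N\eta$ of $L$.
\end{proposition}
\begin{IEEEproof}
Let
\begin{align}
N_0=JT\bigl(E+(b+2)z^4\bigr)+1,\quad N=N_0(N_0+z^4).
\end{align}
Then $N=\exp O((\ln z)^2)$, and there are at most $N_0$ pieces, including the pads.

We first show that \emph{the targets are admissible}. Let $x_j\tau$ be the nominal cost of the unit readings in round $j$. We have $x_0\leq N_0-1$ and hence $\tau\leq t_0\leq L$. For $j\geq1$, step 3 gives
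\begin{align}
t_j=(x_{j-1}-x_j-e_{j-1})\tau.
\end{align}
By (U3) and (P1), it follows that $\tau\leq t_j\leq N_0\tau$. All targets lie in $\Lambda$. Every piece except pad $0$ has a target of at most $N_0\tau$, so $(L+N\tau)/\cmin$ positions suffice in total.

Next, we show that \emph{the returned words form a code}. Suppose that on $\omega$ the algorithm returns $x$ in round $j$, and let $\omega'$ be any string that agrees with $x$. By (U1), the units $j+1,\dotsc,J$ have the same long readings on $\omega'$ as on $\omega$. By (U2), the units $1,\dotsc,j$ have the same short readings, and their long readings have the same nominal costs. Thus step 1 does not abort up to round $j$, and $x_0,\dotsc,x_j$ are the same for both strings. In particular, $t_0$ is the same. The word $x$ contains the pads $0,\dotsc,j$. If $t_i$ is the same for both strings and $i\leq j$, then pad $i$ is read with the same complete code and has the same outcome; for $i<j$, this makes $t_{i+1}$ the same. By induction, the algorithm returns $x$ on $\omega'$ as well. Consequently, no string agrees with two different returned words, which means that they conflict.

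Finally, we delete all returned words that contain a faulty piece. A returned word has nominal cost exactly $L$, so by (P3) the remaining words have a cost within $N\eta$ of $L$. Their mass is the probability that one of them is returned. By (P2), a given unit has no clean cell with probability at most $(1-z^{-b})^T\leq\exp(-z^2)$. The target of a pad depends only on the units and the earlier pads. Hence all $J+1$ pads are read and have nonzero excess with probability at most $(1-1/z)^J\leq\exp(-z^2)$. Together with (P3), the missing mass is at most
\begin{align}
(J+1+N_0)\exp(-z^2)\leq\exp(-z)
\end{align}
for large $z$.
\end{IEEEproof}

\section{Asymptotic Achievability}\label{sec:ach}

\subsection{Nonlattice Targets}

The accuracy with which a cost can be adjusted by changing each letter count by at most $d$ is
\begin{align}
\eta(d):=\max_{0\leq t\leq c_1+\dotsb+c_k}\;\min_{v\in\setz^k,\,|v|\leq d}|v\cdot c-t|.
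\end{align}

\begin{proposition}\label{prop:ach}
Let $Q$ be nonlattice. There is a constant $C$ such that the following holds with $\Gamma(d)=\exp(C(\ln\ln d)^4)$. If $d$ is large and
\begin{align}
\epsilon:=\Gamma(d)\bigl(\eta(d)+d^{-k}\bigr)\leq\tfrac13,
\end{align}
then for each $m\geq\Gamma(d)d^2$ there is a code $\cX$ with $2^m$ words, span $O(m)$, and $\kl(U_\cX\Vert Q)\leq21\epsilon^2$.
\end{proposition}
\begin{IEEEproof}
Let $\tau=d^2$ and $t\in[\tau,2\tau]$. The composition with entries $\lfloor q_at/H\rfloor$ has a cost between $t-\sum_ac_a$ and $t$. Changing each entry by at most $d$, we obtain a composition $np$ whose cost is within $\eta(d)$ of $t$. Here $n=\Theta(d^2)$ and $p_a=q_a+O(1/d)$, so $n\kl(p\Vert Q)=O(1)$. A word $x$ of this composition has
\begin{align}
Q(x)=2^{-n\entop(p)-n\kl(p\Vert Q)}.
\end{align}
The code of Prop.~\ref{prop:cc} therefore has mass $\exp(-O((\ln\ln d)^2))$ and span $O(\tau)$. Thus (A) holds with $\eta=\eta(d)$ and some $z=\exp O((\ln\ln d)^2)$, which we may take to be at least $2k\ln d$. We choose $C$ so that $\Gamma(d)\geq2N$. By Prop.~\ref{prop:amp}, for each real $L\geq\Gamma(d)d^2/2$ there is a code $\cY_L$ of mass at least $1-\epsilon^2$ and span $O(L)$ whose costs are within $\epsilon$ of $L$.

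It remains to obtain exactly $2^m$ words while losing only $O(\epsilon^2)$ in mass. Consider all gap-free words $y$ of one length $O(\ln d)$, chosen so that $Q(y)\leq d^{-2k}\leq\epsilon^2$ for all of them. We continue each $y$ either by $\cY_{m-c(y)-2\epsilon}$ or by $\cY_{m-c(y)+2\epsilon}$. Whatever the choices, the result is a code of mass at least $1-\epsilon^2$ whose costs are within $3\epsilon$ of $m$.

With the first choice, $y$ contributes fewer than $Q(y)2^m$ words. With the second, it contributes at least
\begin{align}
Q(y)(1-\epsilon^2)2^{m+\epsilon}\geq Q(y)2^m
\end{align}
and at most $Q(y)2^{m+3\epsilon}\leq2\epsilon^22^m$ words. Start with the first choice for all $y$, and switch one $y$ at a time until there are at least $2^m$ words. The surplus is at most $2\epsilon^22^m$ words, and deleting it removes a mass of at most $4\epsilon^2$. By Prop.~\ref{prop:cost}.i, the resulting code has
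\begin{align}
\kl(U_\cX\Vert Q)\ln2\leq5\epsilon^2+(3\epsilon)^2,
\end{align}
which proves the proposition.
\end{IEEEproof}

Every word of this code starts with a letter. The matcher thus always fills the first empty place, and a block can be recovered after at most $B=O(m)$ further blocks.

\begin{theorem}\label{thm:ach}
The following bounds hold as $m\to\infty$, and they are achieved by codes of span $O(m)$.
\begin{itemize}
\item[i.] For every nonlattice $Q$, we have $D^*(m)\to0$.
\item[ii.] For almost every $Q$, we have
\begin{align*}
D^*(m)\leq m^{-(k-1)}\exp O\bigl((\ln\ln m)^4\bigr).
\end{align*}
\item[iii.] For every nonlattice $Q$ with rational probabilities, there is a $\beta>0$ with $D^*(m)=O(m^{-\beta})$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
\emph{Part i.} Some ratio of costs, say $c_1/c_2$, is irrational. Let $n$ be the denominator of one of its continued fraction convergents. Modulo one, the numbers $vc_1/c_2$, $0\leq v<n$, come within $2/n$ of every real number. Hence $\eta(d)=O(1/n)$ for some $d=\Theta(n)$. Along these $d$, the number $\epsilon$ in Prop.~\ref{prop:ach} tends to zero. For each of them, the bound $21\epsilon^2$ holds for all large $m$.

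\emph{Part ii.} Let
\begin{align}
\alpha=(c_1/c_k,\dotsc,c_\kappa/c_k).\label{eq:alpha}
\end{align}
Given $\alpha\in(0,\infty)^\kappa$, the equation $\sum_a2^{-c_a}=1$ determines $c_k$ as a smooth function of $\alpha$. Thus $Q\mapsto\alpha$ is a diffeomorphism, and null sets correspond to null sets.

Write $\|\cdot\|$ for the distance to the nearest integer. By the Borel--Cantelli lemma, for almost every $\alpha$ there is a $C_0>0$ such that for all $V\geq2$ and all nonzero $v\in\setz^\kappa$ with $|v|\leq V$,
\begin{align}
\|v\cdot\alpha\|\geq\delta:=C_0V^{-\kappa}(\ln V)^{-2}.
\end{align}
By the transference theorem \cite[Ch.~V, Thm.~VI]{cassels1957}, such a bound implies the following, with $h=1+1/(\delta V^\kappa)$. For each real $\xi$, there is a $v\in\setz^\kappa$ with $|v|\leq hV$ and $\|v\cdot\alpha-\xi\|\leq h\delta$. Here $h=O((\ln V)^2)$ and $h\delta=O(V^{-\kappa})$. We take $\xi=t/c_k$ and let $v_k$ be the integer nearest to $\xi-v\cdot\alpha$, so that $v_k=O(hV)$. This gives
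\begin{align}
\eta(d)=O\bigl(d^{-\kappa}(\ln d)^{2\kappa}\bigr).
\end{align}
Now apply Prop.~\ref{prop:ach} with $d=\lfloor(m/\Gamma(m))^{1/2}\rfloor$.

\emph{Part iii.} Let $c_1/c_2$ be irrational. By Baker's theorem \cite[Thm.~3.1]{baker1975}, there is a constant $C_1$ with $\|nc_1/c_2\|\geq n^{-C_1}$ for all $n\geq2$. Consecutive denominators $2\leq n<n'$ of convergents therefore satisfy $n'\leq n^{C_1}$. The argument of Part i. gives $\eta(d)=O(d^{-1/C_1})$ for all $d$, and we choose $d$ as in Part ii.
\end{IEEEproof}

\subsection{Lattice Targets}

For a lattice target, all costs are multiples of $\gamma$, and $m$ need not be close to one of them. Asymptotically, this rounding is the only loss. For real $m=L+\theta$ with $L\in\gamma\setz$ and $0\leq\theta<\gamma$, let
\begin{align}
\rho(m)=\frac{1-2^{-\theta}}{1-2^{-\gamma}},\qquad f(m)=\gamma\rho(m)-\theta.
\end{align}
The function $f$ is continuous and periodic, and it vanishes on $\gamma\setz$.

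\begin{proposition}\label{prop:lattice}
If $\Lambda=\gamma\setz$, then $D^*(m)\geq f(m)$ for all $m$, and $D^*(m)-f(m)\to0$ as $m\to\infty$.
\end{proposition}
\begin{IEEEproof}
By convexity, every $t\in\gamma\setz$ satisfies
\begin{align}
2^{L-t}\geq1-(1-2^{-\gamma})(t-L)/\gamma.
\end{align}
We average over the costs of the codewords. By \eqref{eq:kraft}, the mean of the left-hand side is at most $2^{-\theta}$. The mean cost is thus at least $L+\gamma\rho(m)=m+f(m)$.

For the upper bound, fix a small $\delta>0$. Every large element of $\gamma\setz$ is the cost of a gap-free word. Hence (A) holds with $\eta=0$, a fixed $\tau$, codes $\cF_t$ that consist of one word, and every large $z$. By Prop.~\ref{prop:amp}, each large element of $\gamma\setz$ is the common cost of the words of a code of mass at least $1-\delta$.

Let $m'=L'+\theta'$ be large, decomposed as above, and let $\rho=\rho(m')$. The numbers $(1-\rho)2^{\theta'}$ and $\rho2^{\theta'-\gamma}$ sum to one. Split the gap-free words of a fixed large length into two classes whose masses are within $\delta$ of these numbers. Using the codes just found, continue the first class to the total cost $L'$ and the second to $L'+\gamma$. This gives at least $(1-\rho-O(\delta))2^{m'}$ words of cost $L'$ and at least $(\rho-O(\delta))2^{m'}$ words of cost $L'+\gamma$. For a suitable $m'\geq m$ with $m'-m=O(\delta)$, there are at least $2^m$ words. The cheapest $2^m$ of them have a mean cost of at most $m'+f(m')+O(\delta)$. Since $f$ is uniformly continuous and $\delta$ was arbitrary, the claim follows.
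\end{IEEEproof}

\section{Optimality of the Exponent}\label{sec:conv}

\begin{theorem}\label{thm:conv}
For almost every $Q$, there is a set of block lengths of density zero outside of which
\begin{align}
D^*(m)\geq m^{-(k-1)}(\ln m)^{-3}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\epsilon_m=m^{-\kappa/2}(\ln m)^{-5/4}$ and $\bar n=(m+1)/\cmin$. Call a composition $(n_1,\dotsc,n_k)$ with sum $n$ \emph{typical} if $|n_a-q_an|\leq k\sqrt{\bar n}$ for all $a$. Call $m$ \emph{resonant} if some typical composition has a cost within $\epsilon_m$ of $m$.

We first show that \emph{the bound holds for all large non-resonant $m$}. Let $\cX$ be a code with $2^m$ words, and let $\cX'$ consist of its words with a cost within $\epsilon_m$ of $m$. These words have length at most $\bar n$, and none of them has a typical composition. Fix a letter $a$, and let $S(x)$ be the number of its occurrences in $x$ minus $q_a\ell(x)$. We apply \eqref{eq:kraft} to the distribution that gives letter $b$ the probability
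\begin{align}
q_b\exp\bigl(\theta(1_{\{b=a\}}-q_a)\bigr)/M,
\end{align}
where $M\leq\exp(\theta^2/8)$ by Hoeffding's lemma. This yields
\begin{align}
\sum_{x\in\cX'}Q(x)\exp(\theta S(x))\leq\exp(\bar n\theta^2/8).
\end{align}
With $\theta=\pm4k/\sqrt{\bar n}$, the words of $\cX'$ with $|S(x)|>k\sqrt{\bar n}$ have a mass of at most $2\exp(-2k^2)$. Summing over $a$, we find $Q(\cX')<1/4$. Each word of $\cX'$ has $Q(x)\geq2^{-m-1}$, so $|\cX'|\leq2^m/2$. Prop.~\ref{prop:cost}.ii gives $\kl(U_\cX\Vert Q)\geq\epsilon_m^2/10$, which exceeds the claimed bound for large $m$.

It remains to show that \emph{the resonant $m$ have density zero for almost every $Q$}. Fix an integer $j\geq1$, and suppose that $m$ and $m+j$ are both resonant for infinitely many $m$. The difference $v\in\setz^k$ of the two compositions satisfies $|v\cdot c-j|\leq2\epsilon_m$. With $s=\sum_av_a$, typicality gives $v_a=q_as+O(\sqrt m)$ and hence $v\cdot c=Hs+O(\sqrt m)$. It follows that $|v|=O(\sqrt m)$.

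If one vector $v$ occurs infinitely often, then $v\cdot c=j$ and $v\neq0$. The function $v\cdot c$ is analytic and unbounded on the open simplex, so this happens only on a null set of targets. Otherwise, infinitely many $v$ satisfy
\begin{align}
|v\cdot c-j|\leq|v|^{-\kappa}(\ln|v|)^{-9/8}.\label{eq:approx}
\end{align}
We use the coordinates \eqref{eq:alpha} and restrict $\alpha$ to a compact box. We have
\begin{align}
\frac{v\cdot c-j}{c_k}=\sum_{a\leq\kappa}v_a\alpha_a+v_k-\frac{j}{c_k},\label{eq:form}
\end{align}
where the last term and its gradient are bounded on the box. Let $V=|v|$ be large. If \eqref{eq:approx} has a solution in the box, then $|v_a|=\Omega(V)$ for some $a\leq\kappa$. The derivative of \eqref{eq:form} with respect to this $\alpha_a$ then has absolute value $\Omega(V)$ throughout the box. Hence \eqref{eq:approx} holds on a set of measure $O(V^{-\kappa-1}(\ln V)^{-9/8})$. There are $O(V^\kappa)$ vectors with $|v|=V$, so these measures have a finite sum. By the Borel--Cantelli lemma, this case also happens only on a null set.

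We take the union of the null sets over all $j$ and countably many boxes. For every remaining target, each $j$ occurs only finitely often as a difference of resonant block lengths. The distances between consecutive resonant block lengths, if there are infinitely many, thus tend to infinity. This proves the theorem.
\end{IEEEproof}

\section{Concatenation Versus Interleaving}\label{sec:versus}

\begin{table}[t]
\centering
\caption{Least I-divergence with a table of $2^m$ words, for almost every target on $k$ letters and $m$ outside a set of density zero}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
&per block&per output letter\\
\midrule
concatenation&$\Omega(1)$&$\Omega(1/m)$\\
interleaving&$m^{-(k-1)+o(1)}$&$m^{-k+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The length of a word lies between $c(x)/\cmax$ and $c(x)/\cmin$. A table with I-divergence $D$ per block therefore has I-divergence $\Theta(D/(m+D))$ per output letter. Together with Prop.~\ref{prop:cost}.iii and Theorems~\ref{thm:ach} and~\ref{thm:conv}, this gives Table~\ref{tab:compare}. For almost every binary target, the order $1/m$ obtained in \cite{amjad2013} improves to at most $m^{-2+o(1)}$ with the same number of table entries.

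These results have three limits. First, they are asymptotic. The constants in Sec.~\ref{sec:amp} are very large, and we claim neither a gain at practical block lengths nor an efficient way to index the table. Second, we have not determined the order of $D^*(m)$ at the resonant block lengths, where it might be smaller. Third, the lower bounds concern matchers with one fixed table. They do not apply when the codeword depends on a state or on additional random bits.

\end{document}
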